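# Adapt the Score and Localize the Calibration: Minimax Conditional Coverage in Every $L^p$ for Compositions with a Rough First Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

When the conditional quantile of a nonconformity score is a deep composition of low-dimensional functions, how much of the population benefits from that structure? We determine the minimax exponent of the conditional-coverage and length errors in $L^p(P_X)$ for every $1\le p\le\infty$ and every depth. We assume score regularity, a covariate density bounded above and below, and a first layer of Hölder smoothness at most one. Each later layer must have no more inputs per component than the first, or else be very smooth. The exponent is an explicit minimum over layers, and every layer can govern its own range of $p$. One marginally valid procedure attains it, up to a subpolynomial factor, for all these classes and all $p$. The procedure adapts the score and also recalibrates it on overlapping boxes. It rests on an approximation theorem that splits a composition into a part with a short description and a part that the boxes resolve. The procedure uses exhaustive search. For smoother first layers we prove only an upper bound.

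## 1 Introduction

A conformal set with valid marginal coverage can be too short for part of the population, and no informative method rules this out without assumptions (Lei and Wasserman, 2014; Barber et al., 2021). For a fixed score $S$, the right threshold at $x$ is the conditional score quantile $q(x)$. Anonymous (2026) compares two ways of spending $N$ labels to reach it. One *adapts the score* by subtracting an estimate of $q$ before global calibration. The other *localizes the calibration*, as in randomly localized conformal prediction (RLCP; Hore and Barber, 2025).

For a compositional $q$, that paper's neural bound depends on the dimensions of the components, while its RLCP bound depends on the ambient dimension. The first bound is in root mean square, the second is pointwise, and neither has a matching lower bound. The difference in norms matters. A root-mean-square guarantee permits large errors on a small group of covariates, which is the failure that conditional coverage is meant to prevent. The $L^p$ norms measure this failure, since larger $p$ gives more weight to the worst-served covariates.

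We find the best possible rate on this whole scale. Let $t_0$ be the number of inputs of a first-layer component. Let $T_j$ be the number of covariates that can reach one component of layer $j$, and let $B_j$ be the smoothness of that layer, discounted by the roughness of the others. Under the assumptions of Theorem 2, which include a rough first layer, the minimax error in $L^p(P_X)$ is $N^{-\gamma_p+o(1)}$, where

$$\gamma_p=\min_{0\le j\le J}\ \frac{B_j+(T_j-t_0)/p}{2B_j+T_j}.\tag{1}$$

There are three contributions. **1** We prove matching upper and lower bounds with exponent (1) (Theorem 2). The dimension-free exponent survives beyond $p=2$. A model with $J+1$ layers can have $J+1$ regimes. **2** We show that every Hölder composition splits into a circuit with few coefficients and a remainder that is nearly a sum of box indicators (Theorem 3). The approximation error is a *product* of negative powers of the two budgets. This product yields the intermediate exponents. **3** We turn the splitting into a conformal procedure that is told neither the class nor $p$ (Theorem 6). As in Anonymous (2026), the conditional score distribution may be discontinuous in the covariate.

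**Related work.** Min et al. (2026) and Conrad et al. (2026) bound conditional-coverage errors of adapted and localized methods. Isaev et al. (2026) transfer $L^p$ quantile errors to conformalized quantile regression; their lower bounds concern calibration of a fixed score. Ohn (2026) gives minimax rates for highest-density sets under Hölder smoothness.

The $L^2$ theory of compositions is developed by Baraud and Birgé (2014), Schmidt-Hieber (2020) and, for quantiles, Madrid Padilla et al. (2022). The closest result beyond $L^2$ is due to Juditsky et al. (2009). They find sup-norm rates in white noise for a univariate function of one scalar feature, when both have smoothness at most two, and observe a polynomial gap from $L^2$. Ding et al. (2026) give uniform upper bounds for smoothly activated networks in composition models. Neither paper treats $2<p<\infty$. A single change of regime in $p$ is classical for Besov balls (Donoho et al., 1995). We credit the tools we borrow where they appear.

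**Data and scores.** We observe $N$ i.i.d. copies of $(X,Y)\in[0,1]^d\times\mathbb R$. Fix a measurable score $S$ and $\tau=1-\alpha\in(0,1)$. Put $Z=S(X,Y)$, and write $F(\cdot\mid x)$ and $q(x)$ for its conditional CDF and conditional $\tau$-quantile. We use the following conditions from Anonymous (2026), for every $x$ and with positive constants.

**A 1.** *We have $|q(x)|\le M$, the map $F(\cdot\mid x)$ is $\sigma_{\rm up}$-Lipschitz, and $|F(u\mid x)-\tau|\ge\sigma_{\rm low}(|u-q(x)|\wedge u_0)$ for all $u$.*

**A 2.** *The length $u\mapsto|\{y:S(x,y)\le u\}|$ is finite and $L_{\rm len}$-Lipschitz.*

**P 1.** *The law $P_X$ has a density $p_X$ with $p_{\min}\le p_X\le p_{\max}$.*

For a realized prediction set $C$, the coverage error at $x$ is $|P_{Y|X=x}(C(x))-\tau|$. The length error is $\big||C(x)|-|\{y:S(x,y)\le q(x)\}|\big|$. Let $\mathrm{err}_C(x)$ be the larger of the two. We write $\|\cdot\|_p$ for the $L^p(P_X)$ norm, $\|\cdot\|_\infty$ for the supremum, and $[u]_M$ for the projection of $u$ onto $[-M,M]$.

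## 2 The Minimax Exponent

We work with the classes of Schmidt-Hieber (2020).

**Definition 1** (Composition class). *Fix $J\ge0$, widths $d_0=d,d_1,\dots,d_{J+1}=1$, integers $1\le t_j\le d_j$, indices $\beta_j>0$ and $K\ge1$. The class $\mathcal H$ consists of the functions $g_J\circ\dots\circ g_0$ on $[0,1]^d$, where $g_j$ maps a cube in $[-K,K]^{d_j}$ into a cube in $[-K,K]^{d_{j+1}}$. Each component of $g_j$ depends on at most $t_j$ inputs. Its derivatives through order $\lceil\beta_j\rceil-1$ are bounded by $K$, and the highest are Hölder with exponent $\beta_j-\lceil\beta_j\rceil+1$ and constant $K$.*

With empty products equal to one, set

$$a_j=\prod_{i<j}(\beta_i\wedge1),\qquad B_j=\beta_j\prod_{i\ne j}(\beta_i\wedge1),\qquad T_j=(t_0\cdots t_j)\wedge\min_{i\le j}\,(d_i\,t_0\cdots t_{i-1}).$$

Thus $T_0=t_0\le T_j\le d$ and $B_j=a_{J+1}(\beta_j\vee1)\le a_j\beta_j$. The exact exponent requires one more condition.

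**C 1** (Rough first layer). *We have $\beta_0\le1$. Every layer $j\ge1$ satisfies either $t_j\le t_0$ or $\beta_j\ge(t_j\vee T_j)/t_0$.*

The first alternative covers any depth, any widths and any later smoothness when the number of inputs per component is constant. The second admits wide sums, products and linear layers. Let $\mathcal P$ be the set of laws satisfying **A** 1, **A** 2 and **P** 1 with $q\in\mathcal H$. Put $\Gamma_N=(\log N)^{\sqrt{\log N}}=N^{o(1)}$.

**Theorem 2** (Minimax exponent in $L^p$). *Assume **C** 1, fix $p\in[1,\infty]$, and define $\gamma_p$ by (1). There are $c>0$ and $N_0$, depending only on $p$ and the model constants, such that the following hold for $N\ge N_0$.*

*(i) The set $\widehat C$ of Section 4 uses only the data and $(S,\alpha,M)$. It has marginal coverage at least $1-\alpha$ under every law. Under each law in $\mathcal P$, with probability at least $1-1/N$,*

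$$\|\mathrm{err}_{\widehat C}\|_p\le\Gamma_N^2\,N^{-\gamma_p}.$$

*(ii) Let $S(x,y)=|y|$, $M\ge1$, $L_{\rm len}\ge2$, $u_0\le1/4$, $\sigma_{\rm up}\ge2\log(1/\alpha)$ and $\sigma_{\rm low}\le\alpha^{3/2}\log(1/\alpha)$. For every procedure, possibly randomized, some law in $\mathcal P$ makes the $L^p$ norm of its length error at least $cN^{-\gamma_p}$ with probability at least $1/2$. The same holds for the coverage error if the procedure returns sublevel sets of $S(x,\cdot)$.*

Both score adaptation and RLCP return sublevel sets, also when the localization weights are learned. The proof is in Section D.

Each term of (1) describes one way to hide errors. The first layer can encode $h^{-t_0}$ independent bumps at spatial scale $h$. Layer $j$ can confine each bump to volume $h^{T_j}$, at the price of reducing its height to $h^{B_j}$. The bumps are undetectable when $Nh^{2B_j+T_j}$ is small, and together they occupy a fraction $h^{T_j-t_0}$ of the population. The upper bound shows that no combination of layers does more harm in $L^p$.

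## 3 Splitting the Quantile Between the Two Routes

**Boxes.** Fix an integer $b\ge2$. For $k\in\mathbb N_0^d$, partition the cube into boxes with sides $b^{-k_1},\dots,b^{-k_d}$. Their *order* is $|k|=\sum_ik_i$, and $R_k(x)$ denotes the box containing $x$. Let $V_\ell$ be the span of the indicators of all boxes of order at most $\ell$. These boxes have volume at least $b^{-\ell}$ and many different shapes. The space $V_\ell$ is a sparse-grid space (Smolyak, 1963). Distances to it are in the supremum norm.

**Circuits.** A *circuit* is a layered composition whose components are real trigonometric polynomials with a common period in $2\pi\mathbb N$.

For any composition class, put

$$\kappa_j^-=\max_{i<j}\frac{a_it_i}{\beta_i\vee1}\quad(\kappa_0^-=0),\qquad\kappa_j=\kappa_j^-\vee a_jt_j.$$

Call a pair $(r,s)\ne(0,0)$ *admissible* if

$$r\ge0,\qquad0\le s\le1,\qquad r\kappa_j+sT_j\le B_j\quad(0\le j\le J).\tag{2}$$

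**Theorem 3** (Splitting). *Let $\mathcal H$ be any composition class and $(r,s)$ an admissible pair. There is a constant $C$ with the following property. For every $q\in\mathcal H$ and $H\ge1$, some circuit $q_H$ with the wiring of $q$ has at most $CH$ coefficients, satisfies $\|q_H\|_\infty\le C$, and obeys*

$$\operatorname{dist}(q-q_H,V_\ell)\le C\{1+\log(Hb^{\ell+1})\}^C\,H^{-r}\,b^{-s(\ell-d)}\qquad(b\ge2,\ \ell\ge0).\tag{3}$$

*The right-hand side with $H=1$ also bounds $\operatorname{dist}(q,V_\ell)$.*

For $s=0$ this is a familiar approximation bound for compositions. For $r=0$ the boxes do all the work. The mixed case says that learning a coarse model reduces the number of boxes needed to resolve what remains. The proof, in Section A, treats the switch from $q$ to $q_H$ as one more coordinate in a mixed difference.

## 4 Adapting, Localizing and Selecting

Let $\mathcal G$ consist of the zero function and all circuits with dyadic coefficients. Encode a circuit by a prefix-free string giving its wiring, period, degrees and precision, followed by its coefficients. Let $L(g)$ be the code length, with $L(0)=0$. Then $\sum_ge^{-L(g)}\le2$. For fixed wiring and period, $H$ coefficients of $O(\log N)$ bits cost $O(H\log N)$.

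Use three folds of size $n=\lfloor N/3\rfloor$. Set

$$b=\lceil e^{\sqrt{\log N}}\rceil,\qquad\delta_\ell=\sqrt{b^\ell/N},\qquad\varepsilon_\ell=\Gamma_N\delta_\ell,$$

for the levels $\ell=0,\dots,\ell_{\max}$ with $b^\ell\le N$. Note that $\ell_{\max}\le\sqrt{\log N}$.

**1. Calibrate each adapted score on the boxes.** Divide the first fold into $m_*=\lceil\log^3N\rceil$ batches of size $n'=\lfloor n/m_*\rfloor$; if $n'=0$, the procedure returns $\mathbb R$. For each $g\in\mathcal G$ and each level, start from $f_0=g$ and iterate

$$f_{m+1}(x)=f_m(x)-\eta\sum_{|k|\le\ell}\frac{c_k}{n'|R_k(x)|}\sum_{i\in\text{batch }m}\mathbb 1_{\{X_i\in R_k(x)\}}\,\psi\big(Z_i,f_m(X_i)\big),\tag{4}$$

where

$$\eta=\frac1{\log N},\qquad c_k=(-1)^{\ell-|k|}\binom{d-1}{\ell-|k|},\qquad\psi(z,u)=\mathbb 1_{\{z\le u\}}-\tau+u-[u]_M.$$

Return $f_{g,\ell}=[f_{m_*}]_M$. Each round adjusts the threshold by the coverage errors observed in the boxes around $x$. Iterative correction on overlapping groups is the idea behind multivalid calibration (Jung et al., 2023). The weights $c_k$ are those of the combination technique (Griebel et al., 1992).

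**Proposition 4** (Box calibration is uniformly stable). *Assume **A** 1 and **P** 1, and fix $G<\infty$. There is $C$ such that, for all large $N$, each level $\ell$ and each fixed $g$ with $\|g\|_\infty\le G$, with probability at least $1-N^{-2}$,*

$$\|f_{g,\ell}-q\|_\infty\le e^{C\sqrt{\log N}}\{\operatorname{dist}(q-g,V_\ell)+\delta_\ell\}.$$

Errors can pass between overlapping boxes. Section B shows that they grow by at most a constant factor per order, and that this constant does not depend on $b$. This is the reason for choosing a large base.

**2. Select a score at each level.** Fix $\ell$ and abbreviate $f_g=f_{g,\ell}$. On the second fold, compare two candidates only where they clearly disagree:

$$W(g,g')=\frac1n\sum_i\mathbb 1_{\{|f_g-f_{g'}|(X_i)>4\varepsilon_\ell\}}\operatorname{sign}\big((f_g-f_{g'})(X_i)\big)\Big(\mathbb 1_{\{Z_i\le(f_g+f_{g'})(X_i)/2\}}-\tau\Big).$$

Following the penalized pairwise tests of Baraud et al. (2017), define

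$$\mathrm{pen}(g)=\frac{(L(g)+\log N)\log N}{n\varepsilon_\ell},\qquad\mathrm{crit}(g)=\mathrm{pen}(g)+\max_{g'}\{W(g,g')-\mathrm{pen}(g')\}.$$

Choose $\hat g=0$ if $\mathrm{crit}(0)\le\mathrm{pen}(0)$. Otherwise choose the first minimizer of $\mathrm{crit}$. These extrema exist because $|W|\le1$ and only finitely many penalties lie below any given bound. Put $\hat f_\ell=f_{\hat g}$ and $A_\ell=\{x:|\hat f_\ell(x)-q(x)|>5\varepsilon_\ell\}$.

**Proposition 5** (Selection harms few covariates). *Assume **A** 1 and condition on the first fold. Suppose that $\|f_{g^*,\ell}-q\|_\infty\le\varepsilon_\ell$ for a given $g^*\in\mathcal G$. For large $N$, with probability at least $1-2N^{-2}$,*

$$P_X(A_\ell)\lesssim\frac{(L(g^*)+\log N)\log N}{N\varepsilon_\ell^2},$$

*and $A_\ell$ is empty if $g^*=0$.*

The two routes therefore have different prices. Up to subpolynomial factors, accuracy $\varepsilon$ on boxes of volume $b^{-\ell}$ costs $b^\ell/\varepsilon^2$ labels and holds everywhere. Learning $H$ coefficients costs $H/(\pi\varepsilon^2)$ labels if a fraction $\pi$ of covariates may be missed. Theorem 3 lets us balance these costs at every $\varepsilon$.

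**3. Merge the levels.** Start from $\hat f_0(x)$. For $\ell=1,\dots,\ell_{\max}$ in turn, project the current value onto $[\hat f_\ell(x)-5\varepsilon_\ell,\hat f_\ell(x)+5\varepsilon_\ell]$. Call the result $\hat q(x)$. This comparison across scales is in the spirit of Lepski (1991).

**4. Calibrate globally.** Let $\widehat Q$ be the $\lceil(n+1)\tau\rceil$-th smallest value of $Z_i-\hat q(X_i)$ in the third fold, or $+\infty$ if this rank exceeds $n$. Return

$$\widehat C(x)=\{y:S(x,y)\le\hat q(x)+\widehat Q\}.$$

This is a split-conformal set, so it is marginally valid under every law (Vovk et al., 2005).

**Theorem 6** (Upper bound for every composition class). *Let $\mathcal H$ be any composition class and $(r,s)$ an admissible pair. Put*

$$\gamma=\frac{r+s}{1+2r+2s},\qquad p=\frac{1+2r+2s}{r}\in(2,\infty].\tag{5}$$

*For all large $N$ and every law in $\mathcal P$, with probability at least $1-1/N$, we have $\|\mathrm{err}_{\widehat C}\|_p\le\Gamma_N^2N^{-\gamma}$.*

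Condition **C** 1 is not needed here. For example, $r=\min_jB_j/(a_jt_j)$ and $s=0$ are always admissible. The resulting $\gamma$ is the exponent $\phi$ in the $L^2$ bound of Anonymous (2026, Proposition 6). That exponent is thus attainable up to $p=1/\phi$ in every composition class.

## 5 What the Comparison Shows

**All layers rough.** Assume **C** 1, $\beta_j\le1$ for all $j$, and $T_J=d>t_0$. With $B=\prod_j\beta_j$,

$$\gamma_p=\min\Big\{\frac{B}{2B+t_0},\ \frac{B+(d-t_0)/p}{2B+d}\Big\}.$$

Structure gives its full benefit exactly up to $p=2+t_0/B$. The benefit then declines, and at $p=\infty$ the exponent is that of the ambient RLCP bound.

**Additive models with an unknown link.** Let $q(x)=g(\sum_if_i(x_i))$, where the $f_i$ have smoothness $\beta\le1$ and $g$ has smoothness $\beta'\ge1$. The sum is a layer of arbitrary smoothness, so **C** 1 holds. The functions in our lower bounds for the first and last layers have this form. Hence the exact exponent of this model is

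$$\gamma_p=\min\Big\{\frac{\beta}{2\beta+1},\ \frac{\beta\beta'+(d-1)/p}{2\beta\beta'+d}\Big\}.$$

For $d=10$, $\beta=1$ and $\beta'=2$, the available exponents are as follows.

| Guarantee | $p=2$ | $p=3$ | $p=6$ | $p=\infty$ |
|---|---|---|---|---|
| Neural bound of Anonymous (2026), extended by boundedness | 1/3 | 2/9 | 1/9 | 0 |
| Ambient local bounds of Anonymous (2026) | 1/12 | 1/12 | 1/12 | 1/12 |
| Theorem 6 with $s=0$ (adaptation) | 1/3 | 1/3 | 1/6 | 0 |
| Theorem 6 with $r=0$ (boxes) | 1/7 | 1/7 | 1/7 | 1/7 |
| **Minimax** | **1/3** | **1/3** | **1/4** | **1/7** |

At $p=6$, even interpolation between the optimal $L^3$ and uniform bounds gives only $5/21$. The exponent $1/4$ comes from the mixed pair $(r,s)=(1/3,1/6)$.

**Every layer can have its own regime.** Under (5), the $j$-th term of (1) is at least $\gamma$ exactly when $rt_0+sT_j\le B_j$. The active layers therefore lie on the lower convex hull of the points $(T_j,B_j)$. Take all $t_j=2$, widths $d_j=2^{J+1-j}$ and $\beta_j=1+(T_j-2)^2/d^2$, where $T_j=2^{j+1}$. These points lie on a parabola. Its tangent at each point has nonnegative slope and positive intercept, and passes strictly below the other points. Each of the $J+1$ layers is thus the unique minimizer in (1) on an interval of $p$.

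## 6 Conclusion

For compositions satisfying **C** 1, formula (1) states how the benefit of structure declines as more weight is placed on the worst-served covariates. The optimal exponent is reached by combining the two routes: a coarse model adapts the score, and box calibration resolves the remainder.

**Limitations.** The results identify exponents at fixed $d$. The factor $\Gamma_N$ and the threshold $N_0$ are large, and the search over circuits is not efficient. Outside **C** 1, and in particular for smooth first layers, we do not determine the minimax exponent. The first four rows of the table are guarantees, not lower bounds for those methods.

## A Proof of Theorem 3

Implicit constants in this section depend only on the class and on $(r,s)$.

Let $g$ be a component with smoothness $\beta$ and $t$ active inputs. Whitney's extension theorem (Stein, 1970, Chapter VI) and a smooth cutoff extend it to $\mathbb R^t$, with period $2\pi\lceil K\rceil$ and bounded $\beta$-Hölder norm. For $\lambda=1,2,4,\dots$, Jackson's theorem gives a trigonometric polynomial $P_\lambda$, of degree at most $\lambda$ in each variable, with $\|g-P_\lambda\|_\infty\lesssim\lambda^{-\beta}$. Put $g^{(1)}=P_1$ and $g^{(\lambda)}=P_\lambda-P_{\lambda/2}$. Bernstein's inequality for trigonometric polynomials gives

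$$g=\sum_\lambda g^{(\lambda)},\qquad\|\nabla^mg^{(\lambda)}\|_\infty\lesssim\lambda^{m-\beta}\quad(0\le m\le d+1).\tag{6}$$

See Timan (1963) for both results.

Let $\lambda_j$ be the least power of two with $\lambda_j^{t_j}\ge H$. Define $q_H$ by replacing each component of layer $j$ with its polynomial $P_{\lambda_j}$. Each new component is bounded by a constant, has $O(H)$ bounded coefficients, and is $O(H)$-Lipschitz.

### A.1 A chain rule for mixed differences

For a function $u$ on a discrete cube, $\Delta_Iu$ is its iterated difference in the coordinates of $I$, and $\|\Delta_Iu\|$ is the largest magnitude of this difference. We set $\Delta_\emptyset u=u$.

**Lemma 7.** *Let $|\Omega|\le d+1$ and $u:\{0,1\}^\Omega\to\mathbb R^t$. Let $\rho_e\in(0,1]$, $\theta_e\ge0$ and $\Lambda\ge1$ satisfy $\Theta:=\sum_e\theta_e\le\beta$ and*

$$\|\Delta_eu\|\le\Lambda\rho_e\quad(e\in\Omega),\qquad\|\Delta_Iu\|\le\Lambda\prod_{e\in I}\rho_e^{\theta_e}\quad(\emptyset\ne I\subset\Omega).$$

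*For a power of two $\lambda_*\ge1$, put $G=\sum_{\lambda\ge\lambda_*}g^{(\lambda)}$. Then*

$$\|\Delta_\Omega G(u)\|\lesssim\Lambda^{|\Omega|}\Big(1+\sum_e\log\frac1{\rho_e}\Big)\,\lambda_*^{\Theta-\beta}\prod_e\rho_e^{\theta_e}.$$

*Proof.* Fix $\lambda$ and let $\Omega'=\{e:\lambda\rho_e\le1\}$. For nonempty $I\subset\Omega'$ we claim that

$$\lambda\|\Delta_Iu\|\lesssim\Lambda\prod_{e\in I}(\lambda\rho_e)^{\theta_e}.\tag{7}$$

Put $\mu=\sum_{e\in I}\theta_e$. If $\mu\ge1$, use the second hypothesis and $\lambda\le\lambda^\mu$. If $\mu<1$, let $\rho=\min_{e\in I}\rho_e$. The first hypothesis gives $\lambda\|\Delta_Iu\|\le2^{|I|}\Lambda\lambda\rho\le2^{|I|}\Lambda(\lambda\rho)^\mu$, which again implies (7).

Each difference outside $\Omega'$ costs at most a factor of two. Freeze those coordinates and let $U$ be the multilinear extension of $u$ to $[0,1]^{\Omega'}$. Then $\partial_IU$ is a convex combination of values of $\Delta_Iu$. Also, $\Delta_{\Omega'}g^{(\lambda)}(u)$ is the integral of $\partial_{\Omega'}(g^{(\lambda)}\circ U)$. By the chain rule, this derivative is a sum over partitions $\{I_1,\dots,I_m\}$ of $\Omega'$ of the terms $\nabla^mg^{(\lambda)}(U)[\partial_{I_1}U,\dots,\partial_{I_m}U]$. Equations (6) and (7) therefore give

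$$\|\Delta_\Omega g^{(\lambda)}(u)\|\lesssim\Lambda^{|\Omega|}\,\lambda^{-\beta}\prod_{e\in\Omega}(1\wedge\lambda\rho_e)^{\theta_e}.$$

If $\Omega'$ is empty, this follows directly from (6).

For $\lambda\ge\lambda_*$, the right-hand side is at most $\Lambda^{|\Omega|}\lambda_*^{\Theta-\beta}\prod_e\rho_e^{\theta_e}$. It decreases geometrically once $\lambda\ge\max_e\rho_e^{-1}$. Summing over powers of two proves the lemma. □

### A.2 Induction over the layers

Fix $\Omega_0\subset\{1,\dots,d\}$ and two points $x,x'$ of the cube. Suppose they agree outside $\Omega_0$ and satisfy $|x_i-x_i'|\le h_i$, with $h_i\in(0,1]$, for $i\in\Omega_0$. Let $\Omega=\Omega_0\cup\{0\}$.

A vertex $z\in\{0,1\}^\Omega$ specifies one evaluation. The bit $z_i$ selects $x_i$ or $x_i'$. The bit $z_0$ selects the original composition ($z_0=0$) or the circuit $q_H$ ($z_0=1$). Every input of every layer is now a function of $z$.

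Put $y_0=H^{-r}$ and $y_i=h_i^s$. Write $\lessapprox$ for inequality up to a constant and a fixed power of $2+\log H+\sum_i\log(1/h_i)$. We prove that every input $u$ of layer $j$ satisfies

$$\|\Delta_iu\|\lessapprox h_i^{a_j},\qquad\|\Delta_0u\|\lessapprox H^{-a_j/\kappa_j^-},\qquad\|\Delta_Iu\|\lessapprox\prod_{e\in I}y_e\quad(\emptyset\ne I\subset\Omega).\tag{8}$$

For $j=0$ the middle bound means $\Delta_0u=0$. The final output counts as the input of layer $J+1$.

The inputs of layer $0$ are coordinates, so (8) holds because $s\le1$. Assume (8) for layer $j$, and consider a component $g$ with input vector $u$. Its output is

$$v=g(u)-z_0\,G(u),\qquad G=g-P_{\lambda_j}.$$

At most $T_j$ covariates reach this component, and differences in all other covariates vanish. We may therefore discard those directions. Take

$$\rho_i=h_i^{a_j},\quad\theta_i=s/a_j,\qquad\rho_0=H^{-a_j/\kappa_j^-},\quad\theta_0=r\kappa_j^-/a_j,$$

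so that $\rho_e^{\theta_e}=y_e$. When $j=0$, the function $g(u)$ does not depend on $z_0$, and $\rho_0$ is not needed. By (2), $\sum_e\theta_e\le B_j/a_j\le\beta_j$. Lemma 7 with $\lambda_*=1$, applied with the coordinates outside $I$ frozen, gives

$$\|\Delta_Ig(u)\|\lessapprox\prod_{e\in I}y_e.\tag{9}$$

If $0\notin I$, then (2) gives $\beta_j-\sum_{e\in I}\theta_e\ge r\kappa_j/a_j\ge rt_j$. The lemma with $\lambda_*=2\lambda_j$ then yields, also for empty $I$,

$$\|\Delta_IG(u)\|\lessapprox H^{-r}\prod_{e\in I}y_e.\tag{10}$$

The difference of $z_0G(u)$ in direction $0$ is $G(u)$ evaluated at $z_0=1$. Thus (9) and (10) prove the third bound in (8) for $v$.

For the first two bounds, apply the lemma in a single direction with $\theta_e=\beta_j\wedge1$. This gives $\|\Delta_iv\|\lessapprox h_i^{a_{j+1}}$. Since $\|G\|_\infty\lesssim H^{-\beta_j/t_j}$, it also gives

$$\|\Delta_0v\|\lessapprox H^{-a_{j+1}/\kappa_j^-}+H^{-\beta_j/t_j}\le2H^{-a_{j+1}/\kappa_{j+1}^-},$$

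where the first summand is absent for $j=0$. The last step uses $a_j\beta_j=a_{j+1}(\beta_j\vee1)$. This completes the induction.

### A.3 From mixed differences to boxes

Let $E^{(i)}_m$ average coordinate $i$ over the grid intervals of length $b^{-m}$, and set $E_{-1}^{(i)}=0$. Put

$$E_k=\prod_iE^{(i)}_{k_i},\qquad D_k=\prod_i\big(E^{(i)}_{k_i}-E^{(i)}_{k_i-1}\big).$$

The $D_k$ are mutually orthogonal projections in Lebesgue $L^2$. The orthogonal projection onto $V_\ell$ is

$$\Pi=\sum_{|k|\le\ell}D_k=\sum_{|k|\le\ell}c_kE_k,\tag{11}$$

because $\sum_{m\le\ell-|k|}(-1)^m\binom dm=c_k$.

Let $\varphi=q-q_H$. If $s=0$, then (8) with $\Omega=\{0\}$ bounds $\|\varphi\|_\infty$ and proves (3). The assertion about $q$ is trivial in this case.

Suppose $s>0$. The value $D_k\varphi(x)$ is an average of mixed differences of $\varphi$ in the coordinates $\Omega_0=\{i:k_i\ge1\}$, with steps at most $h_i=b^{1-k_i}$. So (8) with $I=\Omega$ gives

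$$\|D_k\varphi\|_\infty\lesssim(2+\log H+|k|\log b)^C\,H^{-r}b^{-s(|k|-d)}.$$

These bounds are summable, and $\sum_kD_k\varphi=\varphi$ by continuity. Summing over $|k|>\ell$ proves (3). The same argument with $I=\Omega_0$, $z_0=0$ and $H=1$ bounds $\operatorname{dist}(q,V_\ell)$. □

## B Proof of Proposition 4

Under **A** 1, $F(q(x)\mid x)=\tau$. With $c_0=\sigma_{\rm low}\min\{1,u_0/(2M)\}$, we also have

$$|F(u\mid x)-\tau|\ge c_0|u-q(x)|\qquad(|u|\le M).\tag{12}$$

Outside $[-M,M]$, the term $u-[u]_M$ in $\psi$ has slope one. Hence, for every real $u$,

$$p_X(x)\,\mathbb E[\psi(Z,u)\mid X=x]=w(x,u)\,(u-q(x)),$$

where $w$ lies between $w_-=p_{\min}(c_0\wedge1)$ and $w_+=p_{\max}(\sigma_{\rm up}+1)$.

Let $v^\circ\in V_\ell$ be a closest point to $q-g$. Put $e_*=g+v^\circ-q$ and $e_m=f_m-g-v^\circ\in V_\ell$. By (11), the iteration (4) reads

$$e_{m+1}=e_m-\eta\,\Pi[w_m(e_m+e_*)]-\eta\,\xi_m.\tag{13}$$

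Here $w_m(x)=w(x,f_m(x))$, and $\xi_m\in V_\ell$ is the centred sampling error of batch $m$.

### B.1 Two deterministic lemmas

For a box $R$, write $\|e\|_R^2=|R|^{-1}\int_Re^2$. Let $\mu_j(e)$ be the maximum of $\|e\|_R$ over boxes of order at most $j$, with $\mu_{-1}=0$. Let $P_R$ be the orthogonal projection onto the span of the indicators of those boxes of order at most $\ell$ that lie in $R$.

**Lemma 8.** *If $e\in V_\ell$ and $R$ has order $j\le\ell$, then $\|e-P_Re\|_R\le2^d\mu_{j-1}(e)$.*

*Proof.* Let $k$ be the index of $R$, and put

$$e^\circ=\prod_i\big(\mathrm{Id}-E^{(i)}_{k_i-1}\big)e=\sum_{k'\ge k,\ |k'|\le\ell}D_{k'}e.$$

Then $\mathbb 1_Re^\circ$ is in the range of $P_R$, so it suffices to bound $\|e-e^\circ\|_R$. This difference is a signed sum of the functions $\prod_{i\in I}E^{(i)}_{k_i-1}e$ over nonempty $I\subset\{i:k_i\ge1\}$.

Let $R^I\supset R$ be the box obtained by lowering $k_i$ by one for each $i\in I$. On $R^I$, the corresponding function does not depend on the coordinates in $I$. Its norms on $R$ and $R^I$ are therefore equal. By Jensen's inequality they are at most $\|e\|_{R^I}\le\mu_{j-1}(e)$. □

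**Lemma 9.** *Suppose that $\eta w_+\le1$, $\|e_0\|_\infty\le M_0$, $\|e_*\|_\infty\le\nu$, and $\|\xi_m\|_\infty\le\nu$ for $m<m_1$. Put $\zeta_m=\nu+(1-\eta w_-/2)^mM_0$. Then*

$$\|e_m\|_\infty\le C_1^{\ell+1}\zeta_m\qquad(m\le m_1),$$

*where $C_1\ge1$ depends only on $d$, $w_-$ and $w_+$.*

*Proof.* Set $C_2=1\vee2(2^dw_++w_++1)/w_-$ and $C_3=C_2+2^d$. We show by induction on $j$ that $\mu_j(e_m)\le C_3^{j+1}\zeta_m$ for all $m\le m_1$. This is trivial for $j=-1$.

Let $R$ have order $j$, and put $v_m=P_Re_m$. Lemma 8 and the induction hypothesis give $\|e_m-v_m\|_R\le2^dC_3^j\zeta_m$. Since $P_R\Pi=P_R$, equation (13) gives

$$v_{m+1}=P_R[(1-\eta w_m)v_m]-\eta P_R[w_m(e_m-v_m+e_*)+\xi_m].$$

The projection $P_R$ is a contraction for $\|\cdot\|_R$. Therefore

$$\|v_{m+1}\|_R\le(1-\eta w_-)\|v_m\|_R+\tfrac12\eta w_-\,C_2C_3^j\zeta_m.$$

We have $\|v_0\|_R\le\zeta_0$ and $(1-\eta w_-/2)\zeta_m\le\zeta_{m+1}$. Induction on $m$ thus yields $\|v_m\|_R\le C_2C_3^j\zeta_m$. Adding the bound on $e_m-v_m$ closes the induction on $j$.

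Finally, $e_m=\Pi e_m$ and (11) give $\|e_m\|_\infty\le2^d(\ell+1)^d\mu_\ell(e_m)$. Take $C_1=4^dC_3$. □

### B.2 The sampling error

Condition on the batches before round $m$, and put $b_m=1+\|f_m\|_\infty$. For a box $R$, the variable $|R|^{-1}\mathbb 1_R(X)\psi(Z,f_m(X))$ is bounded by $b_mb^\ell$. Its second moment is at most $p_{\max}b_m^2b^\ell$. There are at most $(\ell+1)^dN$ boxes, $n'\asymp N/\log^3N$, and $\delta_\ell\le1$. Bernstein's inequality and a union bound over boxes and rounds give, with probability at least $1-N^{-2}$,

$$\|\xi_m\|_\infty\le b_m\nu_0\quad(m<m_*),\qquad\nu_0=C(\log N)^{d+4}\delta_\ell.$$

Work on this event. Put $A=C_1^{\ell+1}\le e^{C\sqrt{\log N}}$ and $M_0=M+G+2$. If $\|e_*\|_\infty>1$ or $4A\nu_0>1$, the proposition follows from $\|f_{g,\ell}-q\|_\infty\le2M$.

Otherwise $\|e_0\|_\infty\le M_0$ and $b_m\le M_0+\|e_m\|_\infty$. Set $\nu=\|e_*\|_\infty+4AM_0\nu_0\le2M_0$. If $\|\xi_m\|_\infty\le\nu$ for all $m<m_1$, Lemma 9 gives $\|e_{m_1}\|_\infty\le3AM_0$. Then $b_{m_1}\le4AM_0$, and so $\|\xi_{m_1}\|_\infty\le\nu$. By induction the lemma applies through round $m_*$.

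For large $N$ we have $(1-\eta w_-/2)^{m_*}\le1/N\le\delta_\ell$. Consequently

$$\|f_{m_*}-q\|_\infty\le\|e_*\|_\infty+A(\nu+M_0\delta_\ell)\le e^{C\sqrt{\log N}}(\|e_*\|_\infty+\delta_\ell).$$

Projection onto $[-M,M]$ preserves this bound. □

## C Proofs of Proposition 5 and Theorem 6

### C.1 Proof of Proposition 5

Write $\varepsilon=\varepsilon_\ell$, $U_g=\{|f_g-f_{g^*}|>4\varepsilon\}$ and $\pi_g=P_X(U_g)$. On $U_g$, the midpoint of $f_g$ and $f_{g^*}$ is more than $\varepsilon$ from $q$, on the side of $f_g$. By (12), $\mathbb EW(g,g^*)\ge c_0\varepsilon\pi_g$.

The summands of $W(g,g^*)$ are bounded by one and have second moment at most $\pi_g$. Put $y=L(g)+2\log N$. By Bernstein's inequality, with probability at least $1-e^{-y}$,

$$W(g,g^*)\ge c_0\varepsilon\pi_g-\sqrt{\frac{2\pi_gy}{n}}-\frac yn\ge\frac{c_0\varepsilon\pi_g}{2}-\frac{y}{nc_0\varepsilon}-\frac yn.$$

If $\varepsilon>M$, every $U_g$ is empty and $W=0$. Otherwise the last two terms sum to at most $\mathrm{pen}(g)$ for large $N$. In both cases, with probability at least $1-2N^{-2}$,

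$$W(g,g^*)\ge c_0\varepsilon\pi_g/2-\mathrm{pen}(g)\qquad\text{for all }g\in\mathcal G.\tag{14}$$

Since $W$ is antisymmetric, (14) gives $\mathrm{crit}(g^*)\le\mathrm{pen}(g^*)$. If $g^*=0$, the rule therefore selects $0$, and $A_\ell$ is empty.

In general, either branch of the rule gives $\mathrm{crit}(\hat g)\le\mathrm{pen}(g^*)$, because $\mathrm{pen}(0)\le\mathrm{pen}(g^*)$. Taking $g'=g^*$ in the definition of $\mathrm{crit}$ and using (14) gives $\mathrm{crit}(\hat g)\ge c_0\varepsilon\pi_{\hat g}/2-\mathrm{pen}(g^*)$. Hence $\pi_{\hat g}\le4\,\mathrm{pen}(g^*)/(c_0\varepsilon)$. The inclusion $A_\ell\subset U_{\hat g}$ finishes the proof. □

### C.2 Proof of Theorem 6

*An accurate candidate at each level.* Call $\ell$ *local* if $b^{-s\ell}\le\delta_\ell$. Every level above a local level is local. At a local level, take $g_\ell^*=0$.

If $\ell$ is not local and $r>0$, put

$$H_\ell=(b^{-s\ell}/\delta_\ell)^{1/r}\in[1,N^{1/(2r)}].$$

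Changing each coefficient of $q_{H_\ell}$ by at most $\zeta$ changes its output by $O(H_\ell^{J+1}\zeta)$, by the bounds at the start of Section A. Rounding to $O(\log N)$ bits thus gives $g_\ell^*\in\mathcal G$ within $1/N$ of $q_{H_\ell}$, with $L(g_\ell^*)\lesssim H_\ell\log N$.

In both cases, Theorem 3 gives $\operatorname{dist}(q-g_\ell^*,V_\ell)\le e^{C\sqrt{\log N}}\delta_\ell$. The functions $g_\ell^*$ are deterministic and uniformly bounded. Moreover, $\Gamma_N$ eventually exceeds $e^{C\sqrt{\log N}}$ for every fixed $C$. Proposition 4 therefore gives $\|f_{g_\ell^*,\ell}-q\|_\infty\le\varepsilon_\ell$.

Now apply Proposition 5. Outside an event of probability $3(\ell_{\max}+1)N^{-2}$, the set $A_\ell$ is empty at every local level. If $r>0$, every other level satisfies

$$P_X(A_\ell)\le\frac{H_\ell}{b^\ell}=\delta_\ell^{-1/r}(N\delta_\ell^2)^{-(r+s)/r}=\Big(\frac{N^{-\gamma}}{\delta_\ell}\Big)^p.\tag{15}$$

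Here the factor $\Gamma_N^2$ in $\varepsilon_\ell^2$ has absorbed the constants and logarithms.

*Merging.* If $x\notin A_\ell$, the interval used at level $\ell$ contains $q(x)$. The error after that level is then at most $10\varepsilon_\ell$, and it is no larger than the error before. So $|\hat q(x)-q(x)|\le10\varepsilon_\ell$ whenever $x\notin\bigcup_{\ell'\ge\ell}A_{\ell'}$. The top set $A_{\ell_{\max}}$ is empty, since $\varepsilon_{\ell_{\max}}\ge\Gamma_N/\sqrt b\ge M$.

Let $r>0$. Considering the largest $\ell$ with $x\in A_\ell$ gives

$$|\hat q-q|^p\le(10\sqrt b\,\Gamma_N)^p\Big(N^{-p/2}+\sum_\ell\delta_\ell^p\,\mathbb 1_{A_\ell}\Big).$$

Integrating and using (15) and $\gamma<1/2$, we obtain

$$\|\hat q-q\|_p\le10\sqrt b\,(\ell_{\max}+2)\,\Gamma_NN^{-\gamma}.\tag{16}$$

If $r=0$, then $s>0$, and the first local level is the least $\ell$ with $b^{(2s+1)\ell}\ge N$. For large $N$ it is at most $\ell_{\max}$, and it satisfies $\delta_\ell\le\sqrt b\,N^{-\gamma}$. So (16) also holds with $p=\infty$.

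*Global calibration.* We repeat the argument of Anonymous (2026, Theorem 2). Condition on the first two folds. The CDF of $Z-\hat q(X)$ is uniformly within $\sigma_{\rm up}\|\hat q-q\|_1$ of $\bar F(u)=\mathbb EF(q(X)+u\mid X)$. For $0\le u\le u_0$, we have $\bar F(u)\ge\tau+\sigma_{\rm low}u$ and $\bar F(-u)\le\tau-\sigma_{\rm low}u$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical CDF has error $O(\sqrt{\log N/N})$ with probability at least $1-N^{-2}$. The conformal level differs from $\tau$ by at most $2/n$. For large $N$, it follows that $|\widehat Q|\lesssim\|\hat q-q\|_1+\sqrt{\log N/N}$. By **A** 1 and **A** 2,

$$\mathrm{err}_{\widehat C}(x)\lesssim|\hat q(x)-q(x)|+\|\hat q-q\|_1+\sqrt{\log N/N}.$$

Take $L^p$ norms and use (16), together with $\sqrt b\,(\ell_{\max}+2)=o(\Gamma_N)$. The failure probabilities sum to less than $1/N$ for large $N$. □

## D Proof of Theorem 2

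### D.1 The upper bound

Under **C** 1, $B_j=B_0(\beta_j\vee1)\ge B_0$ and $B_0\le1$. The term $j=0$ of (1) equals $1/p_0$, where $p_0=2+t_0/B_0$. The $j$-th term is at least $1/p$ whenever $(p-2)B_j\ge t_0$. Thus $1/p\le\gamma_p\le1/p_0<1/2$ for $p\ge p_0$. Every term is nonincreasing in $p$, so $\gamma_p=\gamma_{p_0}$ for $p\le p_0$. By monotonicity of the norms, it suffices to treat $p\ge p_0$.

Set

$$r=\frac{1/p}{1-2\gamma_p},\qquad s=\frac{\gamma_p-1/p}{1-2\gamma_p}.$$

These numbers are nonnegative and satisfy (5) with $\gamma=\gamma_p$. Rearranging (1) gives $rt_0+sT_j\le B_j$ for all $j$. In particular, $r+s\le B_0/t_0\le1$.

Condition **C** 1 gives $\kappa_j^-=t_0$ for $j\ge1$. If $t_j\le t_0$, then $\kappa_j=t_0$, and (2) holds at layer $j$. Otherwise $\beta_j>1$ and $\kappa_j\vee T_j\le t_0\beta_j$, so that

$$r\kappa_j+sT_j\le(r+s)\,t_0\beta_j\le B_0\beta_j=B_j.$$

The pair is therefore admissible, and Theorem 6 applies. □

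### D.2 The lower bound

Let $j$ attain the minimum in (1), and let $1/(2h)$ be a large integer.

*Wiring.* Put $n_{j+1}=1$ and $n_i=d_i\wedge t_in_{i+1}$ for $i\le j$, so that $n_0=T_j$. In each layer $i\le j$, distribute the first $n_i$ inputs among the first $n_{i+1}$ components, giving at most $t_i$ to each. The first component of layer $0$ receives $x'=(x_1,\dots,x_{t_0})$. Write $x''=(x_{t_0+1},\dots,x_{T_j})$. Components without inputs return zero.

*Functions.* Divide $[0,1]^{t_0}$ into $m=(2h)^{-t_0}$ cubes of side $2h$. For $\omega\in\{0,1\}^m$, let $\varrho'_\omega(x')$ be the sup-norm distance to the nearest centre of a cube $k$ with $\omega_k=1$, or $1$ if there is none. Put

$$\varrho_\omega(x)=\varrho'_\omega(x')\vee\|x''-\tfrac12\|_\infty.$$

If $j=0$, set $U=\varrho'_\omega$ and $c_1=1$. If $j\ge1$, define the early layers as follows.

- The first component of layer $0$ returns $(\varrho'_\omega)^{\beta_0}$. The others return the maximum of $|x_i-1/2|^{\beta_0}$ over their inputs.
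- In each layer $0<i<j$, a component returns the average of $u^{\beta_i\wedge1}$ over its inputs $u$.

In this case let $U$ be the average of the inputs of the first component of layer $j$. Every selected covariate reaches that component. Induction over the layers thus gives a constant $c_1\in(0,1]$ with

$$c_1\varrho_\omega^{a_j}\le U\le\varrho_\omega^{a_j}.$$

Layer $j$ returns $c_2(c_1h^{a_j}-U)_+^{\beta_j}$. Each later layer $i$ applies $u\mapsto u^{\beta_i\wedge1}$ to its first input. In the last layer, replace the output $u$ by $(1+u)/2$.

For a small constant $c_2$, all components take values in $[0,1]$ and satisfy Definition 1 with $K=1$. The resulting $q_\omega\in\mathcal H$ takes values in $[1/2,1]$ and satisfies

$$q_\omega=\tfrac12\ \text{ if }\varrho_\omega\ge h,\qquad q_\omega-\tfrac12\le h^{B_j}\ \text{ everywhere},\qquad q_\omega-\tfrac12\gtrsim h^{B_j}\ \text{ if }\varrho_\omega\le(c_1/2)^{1/a_j}h.\tag{17}$$

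*Laws.* Under $P_\omega$, let $X$ be uniform. Given $X=x$, let $Y$ be exponential with rate $\log(1/\alpha)/q_\omega(x)$. The conditional $\tau$-quantile of $|Y|$ is then $q_\omega(x)$. The conditional density is at most $2\log(1/\alpha)$, and it is at least $\alpha^{3/2}\log(1/\alpha)$ within $1/4$ of that quantile. Hence $P_\omega\in\mathcal P$.

For exponential laws with scale ratio $u\ge1$, the Kullback–Leibler divergence is $u-1-\log u\le(u-1)^2/2$. By (17),

$$\mathrm{KL}(P_\omega^{\otimes N},P_0^{\otimes N})\lesssim Nm\,h^{2B_j+T_j}.$$

*Testing.* The Varshamov–Gilbert lemma gives at least $2^{m/8}$ vectors at mutual Hamming distance at least $m/8$ (Tsybakov, 2009, Lemma 2.9). If $\omega_k=0$, then $\varrho'_\omega\ge h$ throughout cube $k$. So (17) shows that distinct vectors in this family satisfy

$$\|q_\omega-q_{\omega'}\|_p\gtrsim h^{B_j}(mh^{T_j})^{1/p}\asymp h^{B_j+(T_j-t_0)/p}.$$

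Choose $h$ to be a small enough multiple of $N^{-1/(2B_j+T_j)}$ that all the divergences are at most $\frac14\log2^{m/8}$. By Fano's inequality, once $m$ is large, every test among these laws errs with probability at least $1/2$ under one of them. Applying this to the minimum-distance test shows that every estimator $\tilde q$ satisfies $\|\tilde q-q_\omega\|_p\gtrsim N^{-\gamma_p}$, with probability at least $1/2$, for some $\omega$.

*From prediction sets to estimators.* The oracle length is $2q_\omega(x)$. For any procedure, the estimator $\tilde q(x)=[\,|C(x)|/2\,]_M$ has error at most half the length error. If $C(x)=\{y:|y|\le Q(x)\}$, take $\tilde q=[Q]_M$ instead. By monotonicity of $F(\cdot\mid x)$ and (12), the coverage error is at least $c_0|\tilde q(x)-q_\omega(x)|$. Both assertions of (ii) follow. □
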